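# Three Spare Experts Suffice: Exact Fair Assignment of Binary Decisions to Deterministic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome of a bail hearing or a paper review often depends on who handles it. An institution can therefore affect the accuracy and fairness of its decisions just by choosing who decides each case. Valera, Singla and Gomez-Rodriguez approximated the best fair assignment for two groups and for experts who threshold one shared predictor. They left open the case of experts whose prediction abilities differ. Can the best fair assignment be found exactly when the experts have nothing in common?

In this paper, we consider $m$ binary decisions, each taken by a different expert, where the experts follow known but otherwise arbitrary deterministic rules. If every case has at least $m+3$ eligible experts, we maximize utility exactly, in strongly polynomial time, under bounds on the decision rates of any number of disjoint or nested groups. The key fact is that the majority vote of three idle experts yields either a certificate of optimality or a better assignment. With only $m-m^{\varepsilon}$ eligible experts per case, even feasibility is NP-hard. If every expert is eligible for every case and the number of groups is fixed, a second exact polynomial algorithm needs no spare experts and allows overlapping groups.

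## 1 Introduction

Most methods for fair decision making modify a decision rule. This is rarely possible when the rule belongs to a judge, a physician or a reviewer. Valera, Singla and Gomez-Rodriguez [1] proposed to optimize instead the matching between cases and experts. In their model, all experts know the true risk of each case and differ only in their thresholds. They reduced fair assignment to bounded color matching [2] and obtained a bi-criteria $1/2$-approximation. The first problem they left open is to handle experts with different prediction abilities. Later work has studied heterogeneous experts under fairness or workload constraints, with an emphasis on learning routing policies [3, 4, 5].

The shared predictor matters. With it, one may assume that the positive decisions in each group go to its highest-risk members. Without it, there is no such ordering, and the problem becomes a weighted, multi-group relative of exact matching [6].

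In this paper, we let each expert follow any deterministic binary rule. There are $m$ cases and $n$ experts, each expert takes at most one case, and the rules are known. We prove the following.

**I.** If every case has at least $m+3$ eligible experts, an optimal assignment under count constraints on any number of disjoint or nested groups can be found in strongly polynomial time (Theorem 1). For comparison, the constrained problem in [1] assumes $n\ge 2m$.

**II.** If $n\ge m$, every expert is eligible for every case, and the number of groups is fixed, the problem is solvable exactly in polynomial time, even if the groups overlap (Theorem 6).

**III.** The problem in I becomes NP-hard with $m-m^{\varepsilon}$ eligible experts per case, with two crossing partitions into groups, with three possible decisions, or with majority panels of three experts (Proposition 11).

For unknown rules that are learnable with a finite mistake bound, a standard exploration argument extends I to the sequential setting, provided every expert is eligible for every case (Proposition 9).

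The closest algorithmic results concern matchings with color constraints. Karzanov [7] solved unweighted exact matching, which has one count constraint, on complete bipartite graphs; see [8] for other dense graphs. The algebraic method of [9] handles a fixed number of groups in randomized pseudopolynomial time, and a recent preprint [10] gives a deterministic algorithm for bipartite exact matching. To our knowledge, the general weighted problem with binary-encoded weights remains open even for one count constraint; see [11]. Other algorithms lose utility or violate the constraints slightly [12, 13]. For an unrestricted number of colors, a recent algorithm has logarithmic additive error per color [14].

Our setting is narrower than general colored matching: most pairs are eligible, decisions are binary, and utility depends on the expert only through the decision. We show that this structure permits exact optimization with arbitrary weights and unboundedly many groups.

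## 2 Preliminaries

In this section, we first express utility and fairness in terms of the decisions taken in one round. We then recall two results from combinatorial optimization.

**Decision vectors, utility and group counts.** A decision vector is an element $x\in\{0,1\}^m$. For $G,Y\subseteq[m]$, write $x(G)=\sum_{i\in G}x_i$, and write $x\oplus Y$ for $x$ with the coordinates in $Y$ flipped. The utility of $x$ is $w\cdot x$. In [1, 15], $w_i=p_i-c$, where $p_i$ is the true risk of case $i$ and $c$ is the cost of a positive decision. We allow any rational $w$.

Let $\mathcal L$ be a *laminar* family of nonempty groups of cases, meaning that any two are disjoint or nested. Thus $|\mathcal L|\le 2m$. A *band* for $G$ is a constraint $\ell_G\le x(G)\le u_G$, with integers $\ell_G\le u_G$. The constrained problem in [1] has two such bands per round. We consider the more general objective

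$$\Phi(x)=w\cdot x+\sum_{G\in\mathcal L}\varphi_G\big(x(G)\big),\tag{1}$$

where each $\varphi_G:\{0,\dots,|G|\}\to\mathbb Q$ is concave and given by a table. To impose bands, take

$$\varphi_G(k)=-(1+\|w\|_1)\operatorname{dist}(k,[\ell_G,u_G]).$$

Then every vector that satisfies all the bands has a larger value than every vector that does not.

**Two tools.** We use the following results.

*Fact A* (Edmonds and Johnson [16]; see [17, Chapter 36]). Suppose that the absolute values in each column of an integer matrix $A$ sum to at most two. Then a linear function can be maximized over the 0/1 solutions of $Ay=b$ in strongly polynomial time.

*Fact B* (Frank and Tardos [18]). Given $f\in\mathbb Q^N$, one can compute in strongly polynomial time an integer vector $f'$, of encoding length polynomial in $N$, such that $f\cdot b$ and $f'\cdot b$ have the same sign for every integer vector $b$ with $\|b\|_1\le N+1$.

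## 3 Problem Formulation

In this section, we describe the experts and then state the assignment problem.

**Experts as arbitrary decision rules.** Let $V$ be a set of $n$ experts. Case $i$ has a set $E_i\subseteq V$ of *eligible* experts, and the others are *recused*. Expert $v\in E_i$ would take the decision $a_{iv}\in\{0,1\}$ on case $i$. We place no restriction on these values. For example, each expert may apply her own thresholds to her own predictor. An expert who can handle several cases is represented by several copies.

**The fair assignment problem.** An *assignment* is an injective map $\pi:[m]\to V$ with $\pi(i)\in E_i$. It produces the decision vector $d^\pi$ given by $d^\pi_i=a_{i,\pi(i)}$. Let $\mathcal D$ be the set of all these *achievable* vectors. Membership in $\mathcal D$ can be tested, and an assignment recovered, by bipartite matching. The problem is

$$\text{maximize }\Phi(x)\quad\text{subject to }x\in\mathcal D.\tag{2}$$

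When the rules are known, the sequential problem of [1] consists of one independent instance of (2) per round.

## 4 Proposed Algorithms

In this section, we first solve (2) when there are three spare experts. We then remove the need for spare experts when the number of groups is fixed. Finally, we consider unknown rules.

### Decisions with three spare experts

Fix a vector $\sigma\in\{0,1\}^m$ of *default* decisions. An expert $v\in E_i$ *dissents* on $i$ if $a_{iv}\ne\sigma_i$, and *conforms* otherwise. Define

$$\mathcal D_\sigma=\{x\in\{0,1\}^m:\text{the cases with }x_i\ne\sigma_i\text{ can be matched to distinct dissenting experts}\}.$$

In this relaxation, a default decision needs no expert. Hence $\mathcal D\subseteq\mathcal D_\sigma$ for every $\sigma$.

An expert is *idle* under $\pi$ if she receives no case. If $|E_i|\ge m+3$, then case $i$ has at least three eligible idle experts. Choose any three for each case, and let $\sigma_i$ be their majority decision on $i$. We call $\sigma$ an *idle majority* of $\pi$.

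**Theorem 1.** *Suppose that $|E_i|\ge m+3$ for every $i$, and that $\Phi$ has the form (1).*

*(a) Let $\sigma$ be an idle majority of an assignment $\pi$. Then $\pi$ is optimal if and only if $d^\pi$ maximizes $\Phi$ over $\mathcal D_\sigma$. In particular,*

$$\max_{x\in\mathcal D}\Phi(x)=\min_{\sigma\in\{0,1\}^m}\ \max_{x\in\mathcal D_\sigma}\Phi(x).$$

*(b) An optimal assignment can be computed deterministically in strongly polynomial time.*

An optimum of the relaxation can be far from every achievable vector. We show that its difference from $d^\pi$ can nevertheless be cut into pieces, each of which is achievable on its own.

We first solve the relaxation. The reduction is in the spirit of the reduction from gammoid parity to matching in [19].

**Lemma 2.** *For every $\sigma$, the function $\Phi$ can be maximized over $\mathcal D_\sigma$ in strongly polynomial time.*

*Proof.* Use 0/1 variables $x_i$ for cases, $s_v$ for experts, $t_{iv}$ for pairs in which $v$ dissents on $i$, and $y_{G,q}$ for $G\in\mathcal L$ and $1\le q\le|G|$. Impose

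$$s_v+\sum_i t_{iv}=1,\qquad \sum_v t_{iv}=\begin{cases}x_i&\text{if }\sigma_i=0,\\1-x_i&\text{if }\sigma_i=1,\end{cases}$$

$$\sum_q y_{G,q}=\sum_{G'\text{ child of }G}\ \sum_q y_{G',q}+\sum_{i\in G\text{ in no child of }G}x_i.$$

Here the children of $G$ are its maximal proper subsets in $\mathcal L$. The first two families of equations express $x\in\mathcal D_\sigma$, and the third gives $\sum_q y_{G,q}=x(G)$.

Maximize $w\cdot x+\sum_{G,q}(\varphi_G(q)-\varphi_G(q-1))\,y_{G,q}$. By concavity, the best value for a given $x$ is $\Phi(x)-\sum_G\varphi_G(0)$. Every variable occurs in at most two equations, with coefficient $\pm1$, so Fact A applies. ∎

Now fix $\pi$, an idle majority $\sigma$, and $x\in\mathcal D_\sigma$. Put $d=d^\pi$ and $S=\{i:d_i\ne x_i\}$. The *gain* of $Y\subseteq S$ is $\gamma(Y)=\Phi(d\oplus Y)-\Phi(d)$.

**Lemma 3.** *In polynomial time, $S$ can be partitioned into sets of size one or two, called atoms, such that $\gamma(Y\cup Z)\le\gamma(Y)+\gamma(Z)$ whenever $Y$ and $Z$ are disjoint unions of atoms.*

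*Proof.* Call $i\in S$ rising if $d_i=0$, and falling otherwise. Process the groups in order of nondecreasing size. In each group, repeatedly pair an unpaired rising case with an unpaired falling case until one kind runs out. The atoms are these pairs and the singletons left at the end.

Fix $G$. Every pair formed up to the processing of $G$ lies inside $G$ or outside it, so flipping it leaves the count of $G$ unchanged. The other cases of $S\cap G$ are all rising or all falling. Thus flipping $Y$ and flipping $Z$ change the count of $G$ by numbers $\alpha,\beta$ with $\alpha\beta\ge0$. With $k=d(G)$, concavity gives

$$\varphi_G(k+\alpha+\beta)+\varphi_G(k)\le\varphi_G(k+\alpha)+\varphi_G(k+\beta).$$

Sum over $G$, and note that the linear part of $\gamma$ is additive. ∎

Call $Y\subseteq S$ *admissible* if it is a union of atoms and $d\oplus Y\in\mathcal D_\sigma$. In particular, $S$ is admissible.

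The next lemma is the main step. It rests on a dichotomy: an available expert who cannot give a case its default decision must dissent on that case, and such dissenters allow us to split $Y$.

**Lemma 4.** *Suppose that $|E_i|\ge m+3$ for every $i$. Given a nonempty admissible set $Y$, one can find in polynomial time either an assignment producing $d\oplus Y$, or a partition of $Y$ into two nonempty admissible sets.*

*Proof.* Let

$$B=\{i:d_i\ne\sigma_i\},\qquad I=Y\setminus B,\qquad J=Y\cap B.$$

The restriction $\pi|_B$ matches $B$ to dissenting experts. Since $Y$ is admissible, we can also find a matching $\mu$ of $(B\setminus J)\cup I$ to dissenting experts.

In the symmetric difference of these two matchings, each $i\in I$ starts an alternating path with an edge of $\mu$. The paths are vertex-disjoint. The path from $i$ ends either at a case $j\in J$ or at an expert $v_i\notin\pi(B)$. In the first situation we call $(i,j)$ a *link*. A member of $Y$ that belongs to no link is *loose*. To *shift* along a path is to replace its edges of $\pi|_B$ by its edges of $\mu$. This gives $i$ a dissenting expert and, for a link $(i,j)$, leaves $j$ without one.

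Put

$$R=V\setminus\big(\pi(B)\cup\{v_i:i\in I\text{ loose}\}\big).$$

Call a link $(i,j)$ *open* if at least two experts in $R$ dissent on $j$. Let $\Gamma$ be the multigraph on $Y$ whose edges are the links and the two-element atoms in $Y$. Each vertex meets at most one edge of each kind.

*Case 1: deleting at most two open links, possibly none, leaves $\Gamma$ disconnected.*

Divide the resulting components into two nonempty sets, and let $Z$ be the vertex set of either one. It is a union of atoms. Starting from $\pi|_B$, shift along the paths from $Z\cap I$, and remove the cases of $Z\cap J$ from the matching.

The only unmatched cases of $B\triangle Z$ are the cases $j$ in links $(i,j)$ with $i\in Z$ and $j\notin Z$. These links were deleted, so they are open and there are at most two of them. No expert in $R$ is in use. We can therefore give these cases distinct dissenting experts from $R$. Hence $Z$ is admissible, and we have the required partition.

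*Case 2: no such deletion disconnects $\Gamma$.*

Then $\Gamma$ is a path, possibly a single vertex, or a cycle, possibly of length two. If it is a path, there are no open links, and there are at most two loose cases because a loose case has degree at most one. If it is a cycle, there are no loose cases and there is at most one open link. We build an assignment in three steps.

1. Start from $\pi|_B$, shift along all the paths, and remove the cases of $J$. This assigns $(B\setminus J)\cup I$ to dissenting experts. Each case $k\notin B\cup I$ keeps $\pi(k)$, unless $\pi(k)$ is one of the experts $v_i$, in which event we call $k$ *displaced*. It remains to give conforming experts to $J$ and to the displaced cases.

2. Call a case *urgent* if it is displaced, is a loose member of $J$, or is the case $j$ of an open link. We claim that the number of urgent cases, plus the number of $\pi$-idle experts taken in Step 1, is at most two. On a path, a loose $j\in J$ contributes one to this sum. A loose $i\in I$ contributes at most one, since $v_i$ cannot both be idle and displace a case. On a cycle, the sum is at most one. This proves the claim. By the choice of $\sigma$, every case has two conforming $\pi$-idle experts. We can therefore assign the urgent cases greedily to such experts.

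3. Each remaining case $j$ belongs to a link that is not open. Assign these cases one at a time. When we reach $j$, at most $m-1$ experts are taken, so at least four members of $E_j$ are free. A free expert outside $R$ must be $\pi(j')$ for a loose $j'\in J$, and there are at most two of these. Hence at least two members of $E_j\cap R$ are free. At most one of them dissents on $j$, so we can give $j$ one who conforms.

The resulting assignment produces $d\oplus Y$. ∎

*Proof of Theorem 1.* Let $x$ maximize $\Phi$ over $\mathcal D_\sigma$. If $\Phi(x)=\Phi(d)$, then $\pi$ is optimal, because $\mathcal D\subseteq\mathcal D_\sigma$.

Otherwise, apply Lemma 4 recursively, starting from $S$. After fewer than $2m$ calls, we have a partition of $S$ into at most $m$ unions of atoms $Y_1,\dots,Y_q$, with an assignment producing each $d\oplus Y_b$. By Lemma 3, $\sum_b\gamma(Y_b)\ge\gamma(S)>0$. Hence

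$$\max_b\gamma(Y_b)\ \ge\ \frac{\Phi(x)-\Phi(d)}{m}\ >\ 0,\tag{3}$$

and $\pi$ is not optimal. This proves the equivalence in (a). Applying it to an optimal assignment gives the min–max formula.

For (b), find an initial assignment greedily and repeat the following steps.

1. Compute an idle majority $\sigma$, and maximize $\Phi$ over $\mathcal D_\sigma$.
2. If the current assignment attains this maximum, stop.
3. Otherwise, compute the pieces $Y_b$ and move to the assignment with the largest gain.

Since $\Phi(x)\ge\max_{\mathcal D}\Phi$, inequality (3) shows that each iteration multiplies the optimality gap by at most $1-1/m$.

Before starting, apply Fact B to the vector $f$ that lists all $w_i$ and all increments $\varphi_G(q)-\varphi_G(q-1)$. Every difference $\Phi(x)-\Phi(x')$ has the form $f\cdot b$ with $b\in\{0,\pm1\}^N$, and so does every difference of two increments. The replacement therefore preserves concavity and the ordering of decision vectors. The gap is now an integer of size at most $2^{\operatorname{poly}(m)}$, so it vanishes after polynomially many iterations. By (a), the algorithm then stops. ∎

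The convergence argument is a standard one for local search; see, for example, [20]. The new ingredients are the idle-majority relaxation and Lemma 4.

**Corollary 5.** *Let the groups form a laminar family.*

*(a) Suppose that $|E_i|\ge m+3$ for every $i$. For any rational $\alpha\ge0$, one can find in polynomial time an assignment of maximum utility among those whose rates $d(G)/|G|$ differ pairwise by at most $\alpha$, or report that none exists.*

*(b) Suppose that there are no recusals, that $n\ge m$, and that some assignment satisfies the given bands. In polynomial time, one can find an assignment that differs in at most three decisions from a vector which satisfies all the bands and has at least the optimal utility.*

*Proof.* For (a), try each of the $O(m^2)$ possible values $\rho$ of the smallest rate. Apply Theorem 1 with the bands $\lceil\rho|G|\rceil\le x(G)\le\lfloor(\rho+\alpha)|G|\rfloor$, skipping $\rho$ if a band is empty. Keep the best solution that satisfies its bands.

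For (b), add three fictitious experts with arbitrary rules and apply Theorem 1. Then move their cases to unused real experts. ∎

### Decisions without spare experts

For a fixed number of groups, the error in Corollary 5(b) can be removed. Partition the cases into *cells* $G_1,\dots,G_g$, and let $\kappa(x)=(x(G_1),\dots,x(G_g))$.

**Theorem 6.** *Fix $g$. Suppose that there are no recusals and that $n\ge m$. Given $k\in\mathbb Z^g$ and binary-encoded rational weights $w$, one can deterministically maximize $w\cdot x$ over $\{x\in\mathcal D:\kappa(x)=k\}$, or report that this set is empty, in polynomial time.*

Trying all $k$, of which there are at most $(m+1)^g$, handles any efficiently checkable criterion that depends only on the counts. This includes a fixed number of overlapping groups, whose intersection patterns serve as cells. It also includes bounds on their expected error rates when the risks $p_i$ take a fixed number of values, since we can refine the cells by risk. The exponent of the running time depends on $g$, and we make no attempt to keep it small.

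For the proof, add $n-m$ dummy cases. They have weight zero, lie in no cell, and receive decision $0$ from every expert. Assignments are now bijections.

Fix $d=d^\pi$ and $d'\in\mathcal D$, and let $S=\{i:d_i\ne d'_i\}$. A *move* permutes the experts that $\pi$ gives to some set of cases, called its *support*. It must change at least one decision in $S$ and none outside $S$. Its *effect* $e$ is the resulting change in the decision vector. Moves with disjoint supports can be applied together, and their effects add.

**Lemma 7.** *Under the assumptions of Theorem 6, the following hold.*

*(a) The vector $d'-d$ is a nonnegative combination of effects of moves that each change at most two decisions.*

*(b) Suppose that $d'$ maximizes a linear function $\tilde w\cdot x$ over $\mathcal D$. Then there is a family of moves $M$, with numbers $\omega_M\in\{1,2,3,4\}$, such that*

$$d'-d=\sum_M e_M/\omega_M.$$

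*Each move changes at most four decisions, satisfies $\tilde w\cdot e_M\ge0$, and has a support that meets the supports of at most six other moves in the family.*

*Proof.* Among the assignments $\pi'$ producing $d'$, choose one for which the permutation $\pi^{-1}\circ\pi'$ has the most cycles. We treat each cycle that meets $S$ separately. Let $s_1,\dots,s_t$ be its members of $S$ in cyclic order, with indices modulo $t$.

Switching the whole cycle to $\pi'$ is a move. For $1\le h<t$, there is also a move $M(b,h)$: every case from $s_b$ up to but excluding $s_{b+h}$ takes its $\pi'$-expert, and $s_{b+h}$ takes $\pi(s_b)$. This changes the decisions of $s_b,\dots,s_{b+h-1}$, possibly that of $s_{b+h}$, and no others. Its *successor* is the member of $S$ that follows the changed interval, which is $s_{b+h}$ or $s_{b+h+1}$.

Suppose that we choose one move starting at each member of a nonempty set $Q\subseteq\{s_1,\dots,s_t\}$, and that all their successors lie in $Q$. Following successors leads to a periodic orbit. The changed intervals of the moves in this orbit lie end to end and wind around the cycle some number $\omega\ge1$ of times. Their effects therefore sum to $\omega$ times the restriction of $d'-d$ to the cycle. Their starting points are distinct, so $\omega$ is at most the length of the longest interval.

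For (a), use the whole cycle if $t=1$. Otherwise, use this construction with all starting points and $h=1$.

For (b), put $\delta_s=\tilde w_s(d'_s-d_s)$, and call $s$ *negative* if $\delta_s<0$. The optimality of $d'$ gives

$$U\subseteq S,\quad d'\oplus U\in\mathcal D\quad\Longrightarrow\quad\sum_{s\in U}\delta_s\ge0.\tag{4}$$

We draw two consequences.

First, *each cycle contains at most one negative case.* If it contained two, exchange their experts in $\pi'$. No other decision can change, and by (4) neither of theirs changes. The exchange splits the cycle in two, contradicting the choice of $\pi'$.

Second, *if $t\ge2$ and $s_b$ is negative, then $\delta_{s_{b-1}}+\delta_{s_b}\ge0$.* Starting from $\pi'$, return every case after $s_{b-1}$, up to and including $s_b$, to its $\pi$-expert. Give $s_{b-1}$ the expert $\pi'(s_b)$. This flips either $\{s_b\}$ or $\{s_{b-1},s_b\}$. Inequality (4) excludes the first possibility and gives the claim in the second.

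If $t\le4$, use the whole cycle with $\omega=1$. It satisfies $\tilde w\cdot e\ge0$ by (4), because the whole cycle can also be switched back in $\pi'$.

If $t\ge5$, let $Q$ consist of the $s_b$ that are not negative. For each $s_b\in Q$, choose $h\in\{1,2,3\}$ such that $s_{b+h}$ and $s_{b+h+1}$ both lie in $Q$. This is possible because the negative case excludes at most two values of $h$. Take the moves of a periodic orbit.

Each of these moves changes at most four decisions, so $\omega\le4$. A move that changes the negative case also changes its predecessor, so $\tilde w\cdot e\ge0$. Finally, each support is an arc from some $s_b$ to at most $s_{b+3}$. Two supports can meet only if their starting indices are within cyclic distance three, so each meets at most six others. ∎

Let $P=\operatorname{conv}\mathcal D$. Part (a) restricts the edges of $P$ to those of a delta-matroid polytope, a structure that goes back to Bouchet [21]. We need only the following consequence.

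**Proposition 8.** *Suppose that there are no recusals and that $n\ge m$. Let $\bar x$ be a vertex of the polytope obtained from $P$ by placing lower and upper bounds on $r$ linear functions. Then all but at most $2r$ coordinates are constant on the smallest face $F$ of $P$ containing $\bar x$.*

*Consequently, if some lottery over assignments satisfies these bounds in expectation, then there is a utility-maximizing such lottery in which at most $2r$ decisions are random.*

*Proof.* By Lemma 7(a), the tangent cone of $P$ at each vertex is generated by vectors with at most two nonzero entries. Hence every edge direction has at most two nonzero entries.

We have $\dim F\le r$. Otherwise, $F$ would contain a segment centered at $\bar x$ on which all $r$ functions are constant. The direction space of $F$ is thus spanned by at most $r$ edge directions, which together involve at most $2r$ coordinates.

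For the last statement, take $\bar x$ to be an optimal vertex and write it as a convex combination of vertices of $F$. ∎

The remaining step is a proximity argument. It follows a pattern familiar from integer programming and from exact matroid problems [22], with Lemma 7(b) supplying the required exchanges.

*Proof of Theorem 6.* The polytope $P$ is a linear image of the bipartite perfect matching polytope. By lexicographic linear programming, we can therefore compute a vertex $\bar x$ of $\{x\in P:\kappa(x)=k\}$ that maximizes $w\cdot x$. If this polytope is empty, we report infeasibility.

By duality, there is $\lambda\in\mathbb R^g$ such that $\bar x$ maximizes $\tilde w\cdot x=w\cdot x-\lambda\cdot\kappa(x)$ over $P$. Let $d'$ be a vertex of the smallest face of $P$ containing $\bar x$. Then $d'$ also maximizes $\tilde w\cdot x$. By Proposition 8, it differs from $\bar x$ in at most $2g$ coordinates, so $\|\kappa(d')-k\|_1\le2g$.

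Suppose that the original problem is feasible, and let $d$ be an optimal solution closest to $d'$ in Hamming distance. We claim that this distance is bounded by a function of $g$.

Apply Lemma 7(b). The *type* of a move is $\tau=\kappa(e_M)$, which lies in the finite set $\{\tau\in\mathbb Z^g:\|\tau\|_1\le4\}$. Let $\nu_\tau$ be the sum of $12/\omega_M$ over the moves of type $\tau$. Then $\nu$ is a nonnegative integer vector, there are at least $\nu_\tau/12$ moves of type $\tau$, and

$$\sum_\tau\nu_\tau\,\tau=\beta,\qquad\text{where }\beta=12(\kappa(d')-k)\text{ and }\|\beta\|_1\le24g.\tag{5}$$

By Dickson's lemma, any set of nonnegative integer vectors of fixed dimension has finitely many coordinatewise minimal elements. Let $h^1,\dots,h^p$ be the minimal nonzero nonnegative integer solutions of $\sum_\tau h_\tau\tau=0$, and let $H=\max_j\|h^j\|_1$. Repeated subtraction gives

$$\nu=\nu^0+\sum_jq_jh^j,$$

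where the $q_j$ are nonnegative integers and $\nu^0$ is a minimal solution of (5). There are finitely many possible $\beta$, so $p$, $H$ and $\|\nu^0\|_1$ are bounded in terms of $g$ alone.

Suppose that some $q_j\ge84H$. Then there are at least $7H$ moves of each type in the support of $h^j$. We can greedily select $h^j_\tau$ moves of each type $\tau$, all with disjoint supports, because we select at most $H$ moves and each rules out at most seven, including itself.

Apply the selected moves together. Their total effect $e$ satisfies $\kappa(e)=0$, and hence $w\cdot e=\tilde w\cdot e\ge0$. Thus $d+e$ is an optimal solution strictly closer to $d'$, a contradiction.

It follows that every $q_j<84H$, so $\|\nu\|_1$ is bounded in terms of $g$. Since $\|d-d'\|_1\le\sum_M4/\omega_M=\|\nu\|_1/3$, the claim follows.

Consequently, some optimal solution lies within a Hamming distance of $\lfloor\bar x\rfloor$ that depends only on $g$. Enumerate the vectors within this distance, test their counts and their membership in $\mathcal D$, and return the best one that passes. If none passes, the problem is infeasible. ∎

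### Decisions under unknown rules

Suppose now that each expert applies a fixed but unknown rule to the features of a case. In each of $T$ rounds, an adversary who sees the past chooses $m$ cases and an objective of the form (1). We choose an assignment and observe the resulting decisions.

Assume that, for each expert, we have a deterministic polynomial-time online predictor that makes at most $L\ge1$ mistakes on any sequence labeled by her rule. For thresholds with $g$ groups and $N$ risk levels, halving gives $L=g\lceil\log_2(N+1)\rceil$. The following is an application of the random exploration argument for apple tasting [23].

**Proposition 9.** *In this setting, suppose that there are no recusals and that $n\ge m+3$. There is an algorithm, running in polynomial time per round, whose assignment is exactly optimal for the true rules in all but at most $2n\sqrt{LT}$ rounds in expectation.*

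*Proof.* With probability $\eta$, use a uniformly random assignment. Otherwise, apply Theorem 1 to the predicted decisions. Update a predictor only when it is observed to be wrong, so that there are at most $nL$ updates in total.

If some predicted entry $a_{iv}$ is wrong in a round, exploration reveals it with probability $\eta/n$. The expected number of such rounds is therefore at most $n^2L/\eta$. Every other round is optimal unless it is used for exploration.

The expected number of suboptimal rounds is thus at most $\eta T+n^2L/\eta$. Take $\eta=n\sqrt{L/T}$ if this is at most one. Otherwise, the stated bound exceeds $T$. ∎

## 5 Limits of Exact Assignment

In this section, we show that Theorem 1 needs the full power of general matching, and that four natural extensions are intractable. The proofs are in Appendix A.

**Proposition 10.** *Maximum weight matching in general graphs reduces to (2) with bands on disjoint groups of size two, no recusals, and $n\ge m+3$. For some such instances, every linear extended formulation of the convex hull of the achievable vectors satisfying the bands has size $2^{\Omega(\sqrt m)}$.*

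**Proposition 11.** *When the number of groups is part of the input, maximizing utility under bands is NP-hard in each of the following settings.*

*(a) The groups are disjoint and $|E_i|\ge m-m^\varepsilon$ for every $i$, where $\varepsilon\in(0,1)$ is fixed. Here even feasibility is NP-hard.*

*(b) The groups come from two partitions of the cases.*

*(c) The groups are disjoint, there are three possible decisions, and the bands constrain the count of each decision.*

*(d) The groups are disjoint, and each case is decided by the majority of its own panel of three experts, with no expert on two panels.*

*Parts (b)–(d) hold without recusals and with at least three spare experts.*

## 6 Conclusions

We have shown that exact fair assignment does not require experts to share a predictor or to use thresholds. For known deterministic binary rules, three spare eligible experts make the problem tractable for any number of disjoint or nested groups. Without recusals, a fixed number of groups needs no spare experts. This settles the computational part of the question about different prediction abilities raised in [1].

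Several questions remain. With unboundedly many groups, no recusals and $m\le n\le m+2$, we obtain only the three-decision guarantee of Corollary 5(b), and we do not know whether exact optimization is polynomial. We also do not know whether the exponent in Theorem 6 can be made independent of $g$. Finally, our results do not cover experts whose decisions are random or depend on information hidden from the institution.

## A Proofs of Propositions 10 and 11

Except in Proposition 11(a), we describe an instance by giving each case a default decision and listing its dissenters. All other experts take the default. We also add $3m+3$ experts who always take the default, so default decisions can always be staffed.

**Proof of Proposition 10.** Given a weighted graph, create an expert for each vertex. For each edge $uv$, create a group of two cases, with defaults $(0,1)$, and require exactly one positive decision in it. The only dissenter on the first case is $u$, and the only dissenter on the second is $v$. Give the first case the weight of the edge, and the second weight zero.

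In each group, either both decisions are defaults or neither is. The groups of the second kind must form a matching, and every matching can be realized. The utility is the weight of this matching.

The convex hull of the achievable vectors satisfying the bands is therefore affinely isomorphic to the matching polytope. For the complete graph on $N$ vertices, we have $m=N(N-1)$, and every extended formulation of its matching polytope has size $2^{\Omega(N)}$ [24]. ∎

**Proof of Proposition 11.** We reduce from three-dimensional matching [25]. We are given $\mathcal T\subseteq X\times Y\times Z$, where $X,Y,Z$ are disjoint sets of size $q$, and must decide whether $\mathcal T$ contains $q$ disjoint triples. We may assume that every element occurs in some triple.

*(a)* Create one case per triple. For each $x\in X$, the triples containing $x$ form a group that must have exactly one positive decision. For each $y\in Y$, create one expert who decides $1$ on the triples containing $y$. For each $z\in Z$ that occurs in $\deg(z)$ triples, create $\deg(z)-1$ experts who decide $0$ on these triples. All other pairs are recused.

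In a feasible assignment, the $q$ positive triples have distinct first coordinates, have distinct second coordinates, and cover $Z$. They are therefore disjoint. Conversely, any $q$ disjoint triples give a feasible assignment.

Now add equally many new cases and new experts, until $m\ge|\mathcal T|^{1/\varepsilon}$. The new experts are eligible for every case and always decide $0$. The new cases are unconstrained, and only the new experts are eligible for them. The new cases must occupy all the new experts, so feasibility is unchanged. Every case now has at least $m-|\mathcal T|\ge m-m^\varepsilon$ eligible experts.

For the remaining parts, create one expert for each element of $X\cup Y\cup Z$. For each triple $(x,y,z)$, we construct a gadget with exactly two feasible outcomes. The default outcome has utility zero. The other outcome has utility one and requires the experts $x$, $y$ and $z$. In each gadget, this utility is earned when the first case receives decision $1$.

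*(b)* Use three cases with defaults $(0,1,0)$ and respective dissenters $x,y,z$. Require exactly one positive decision among the first two cases, and exactly one among the last two. These two groups belong to different partitions, which are completed with unconstrained singletons. The only other feasible outcome is $(1,0,1)$.

*(c)* Use a group of three cases with defaults $(0,1,2)$. Their respective dissenters $x,y,z$ decide $1,2,0$. Require each decision to occur exactly once. Then either no decision departs from its default or all three do.

*(d)* Use a group of two cases with defaults $(0,1)$, and require exactly one positive decision. The dissenters on the first case are $x$ and $y$. The dissenters on the second are $z$ and a new expert who dissents nowhere else. Reversing both majorities requires all four.

In each of (b)–(d), utility $q$ is attainable if and only if there are $q$ disjoint triples. ∎
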